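# How Accurate Must a Task Generator Be? A Staircase Law for Open-Ended Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-ended Bayesian optimization (BO), a generator such as a language model proposes the tasks to be optimized. The existing guarantee assumes that every proposal is near-optimal with constant probability. We assume instead that the generator samples the posterior of the best task up to total-variation error $\epsilon$, and we determine the optimal regret. Suppose single-task BO has regret $T^{1-a}$ and task values have polylogarithmic eluder dimension. At any confidence strictly between $(1-\epsilon)^{k+1}$ and $(1-\epsilon)^k$, the minimax regret is then $\tilde\Theta\big(T^{1/(1+a+\dots+a^k)}\big)$. One algorithm attains all these rates without knowing the prior, the value class or $\epsilon$. Polylogarithmic overhead over single-task BO is possible with constant probability exactly when $\epsilon=O(1/\log\log T)$. It is also possible under any constant bound on the generator's excess log-loss.

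## 1 Introduction

Bayesian optimization usually starts from a given task. Adachi, Suzuki and Ziomek [2] proposed *open-ended BO*, in which a generator writes new tasks after reading the results so far, and a scheduler divides the budget among them. They bound the regret by a logarithmic multiple of the single-task bound.

That bound rests on their Condition 4.4: at every resolution, a proposal is near-optimal with probability at least $\delta_+$. The condition leaves the work of discovery to the generator. Its support in [2, Appendix C.3] is the view that a language model performs approximate Bayesian inference, with error measured in total variation (TV). That argument also assumes that the correct type of refinement is identifiable from the prompt and succeeds with positive probability.

We ask what approximate inference delivers without these further assumptions. Our generator approximately samples the posterior of the optimal task. The scheduler has no model of the task space and can evaluate only what is proposed. The generator's error may depend adversarially on the history, and it does not decay with time.

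The answer is a staircase. When single-task regret is $\sqrt T$, the optimal exponent takes the values
$$1,\quad \tfrac23,\quad \tfrac47,\quad \tfrac8{15},\quad\dots$$
and jumps whenever the required confidence crosses a power of $1-\epsilon$. For example, the optimal median regret has exponent $2/3$ at $\epsilon=0.3$, exponent $4/7$ at $\epsilon=0.25$, and exponent $64/127$ at $\epsilon=0.1$. Every constant error has a polynomial cost, but the excess exponent is exponentially small in $1/\epsilon$.

**Our contributions.**

1. We give a parameter-free scheduler with a regret bound for any constant generator error (Theorem 4.3). It covers value classes of bounded eluder dimension and Gaussian process (GP) priors.
2. We prove a lower bound that matches in both exponent and probability (Theorem 4.4). It applies to schedulers that know the prior and the generator. Polynomial overhead persists in linear bandits (Theorem 4.5).
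3. We find the exact limiting probability of polylogarithmic overhead at the threshold $\epsilon\asymp1/\log\log T$ (Corollary 4.6). We also show that bounded excess log-loss suffices for such overhead (Corollary 4.7).

### 1.1 Related Work

**Approximate Thompson sampling.** Phan et al. [18] show that a constant inference error can give Thompson sampling linear regret. For some divergences they recover $o(T)$ regret by forced exploration of a finite arm set. Their under-exploration example is essentially the case $k=0$ of Theorem 4.4. Mazumdar et al. [16] give an example where TV error decaying as $t^{-\alpha}$ costs Thompson sampling $T^{1-\alpha}$. Huang et al. [10, 11] preserve frequentist rates under two simultaneous $\alpha$-divergence bounds on the parameter posterior, and show that one bound is insufficient for their algorithms. Our guarantees are Bayesian, use only proposed tasks, and need a single one-sided bound. Our lower bounds cover all schedulers.

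**Pretrained proposers.** A model that learns to predict the optimal action exactly implements posterior sampling [13]. The bounds in [14] for an imperfect model multiply its error by a power of the horizon.

**Coverage.** Our accuracy measure is a version of those used for rejection sampling [4] and best-of-$N$ sampling [6], where its relation to KL divergence is known. Here the target distribution moves with the scheduler's experiments.

**Many optimal arms.** In [7, 12] a fixed fraction of the arms is optimal, which resembles Condition 4.4 of [2].

**Batched bandits.** Our exponents and time grid are those of bandits with $k+1$ batches [17, 9], although our scheduler is fully adaptive.

**Tools.** We use racing [15], repeated evaluation of few candidates [5], the optimism of posterior draws [3, 1], and the counting arguments for eluder dimension [19] and information gain [21].

## 2 Problem Setting

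### 2.1 Tasks, runs, and envelopes

**Tasks.** The task set $\mathcal I$ is countable. A world $\theta$ is drawn from a prior. It determines the law of all observations, the long-run values $U:\mathcal I\to\mathbb R$, and an optimal task $i^\star$ with value $U^\star=\max_iU(i)$. All probabilities include the draw of $\theta$.

**Runs.** A generator call returns a task and opens a fresh *run* of the within-task optimizer. In each round $t\in[T]$, the scheduler may call the generator and then advances one open run by one evaluation. After $s$ evaluations, a run of task $i$ has incumbent utility $u_s\le U(i)$, nondecreasing in $s$.

**Regret.** Let $u_{(t)}$ be the incumbent utility of the run advanced in round $t$. As in [2],
$$\mathcal R_T=\sum_{t=1}^T\big(U^\star-u_{(t)}\big).$$

**Assumption 2.1 (Envelopes).** The scheduler knows a width $\omega(s)=cs^{-a}$, with $c\ge1$ and $a\in(0,\frac12]$. Each run reports a number $\underline U_s$ computed from its observations. With probability at least $1-1/T$, all reports up to round $T$ satisfy
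$$\underline U_s\le u_s\le U(i)\le\underline U_s+\omega(s),\qquad U^\star-u_s\le c.$$

This is the interface of [2, Theorem 4.3]. If every within-task kernel has information gain $\tilde O(s^\alpha)$ with $\alpha<\frac12$, it gives $a=\frac12-\alpha$. The single-task regret bound is $\sum_{s\le T}\omega(s)\asymp cT^{1-a}$.

### 2.2 Structure across tasks

Some structure is needed, since even an exact sampler is slow to find one good task hidden among many indistinguishable ones.

**Definition 2.2 (Eluder dimension [19], in the variant of [8]).** The dimension of a class $\mathcal F$ is the largest $n$ for which there are $f\in\mathcal F$, $\xi\ge1/T$ and $(x_1,f_1),\dots,(x_n,f_n)\in\mathcal I\times\mathcal F$ such that, for all $r$,
$$|f_r(x_r)-f(x_r)|>\xi,\qquad\sum_{l<r}\big(f_r(x_l)-f(x_l)\big)^2\le\xi^2 .$$

For linear functions on $\mathbb R^n$ with bounded features and parameters, it is $O(n\log T)$ [19].

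**Assumption 2.3 (Structure).** One of the following holds.

- **(E)** $U$ belongs to a class $\mathcal F$ of eluder dimension at most $d$, where $d\ge1$. Set $D=d\log_2(2T)$ and $\lambda_0=\sqrt d$.
- **(G)** $\mathcal I$ is finite and $U$ is a centered GP with variances at most one. An evaluation returns $U(i)$ plus independent $\mathcal N(0,1)$ noise, and $u_s=U(i)$. Set $D=3\gamma_T$ and $\lambda_0=1$. Here $\gamma_T$ is the maximum of $\frac12\log\det(I+\Sigma)$ over the prior covariance matrices $\Sigma$ of sequences of $T$ tasks.

In case (G) we take $a=\frac12$ and $c=5\sqrt{\log(2T|\mathcal I|)}$, and $\underline U_s$ is the run's sample mean minus $\omega(s)/2$. Appendix A.1 verifies Assumption 2.1 for this choice.

### 2.3 Approximately Bayesian generators

The history $H$ records all past choices, proposals and observations. Given $H$, the generator draws from a law $q(\cdot\mid H)$, independently of $\theta$. Let $\pi(i\mid H)=\Pr(i^\star=i\mid H)$.

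**Definition 2.4 (Accuracy).** For $M\ge1$, put
$$\epsilon_M(H)=\sum_i\big(\pi(i\mid H)-Mq(i\mid H)\big)_+ .$$
The generator is *$(M,\epsilon)$-accurate* if $\epsilon_M(H)\le\epsilon$ for all $H$. It is *$(M,\epsilon)$-accurate on average* if $\mathbb E\,\epsilon_M(H)\le\epsilon$ at each call of the scheduler in use. It is *$\epsilon$-trimmed* if $q\le\pi/(1-\epsilon)$ always.

Accuracy $(1,\epsilon)$ means TV error at most $\epsilon$. Accuracy $(M,0)$ means that a proposal is a posterior draw with probability $1/M$ and is otherwise arbitrary. A trimmed generator only deletes posterior mass and renormalizes. It is $(1,\epsilon)$-accurate, because $q-\pi\le\epsilon q$.

## 3 Generate–Race–Anchor (GRA)

As in [2], the scheduler keeps an *anchor* run selected by its lower envelope. Its recorded lower bound is the *level* $b$, initially $-\infty$.

> **Algorithm 1: $\mathrm{Sweep}(N,s,\lambda)$**, with $s$ a power of two and $\lambda\ge1$.
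>
> Repeat the following *trial* $N$ times.
>
> 1. **Generate.** Call the generator and obtain a task $X$.
> 2. **Race.** Advance its run. After $r=1,2,4,\dots$ evaluations, stop if $r=s$ or if $\underline U_r+(\lambda+1)\omega(r)<b$. Let $S$ be the final count.
> 3. **Anchor.** If $\underline U_S>b$, make this run the anchor and set $b=\underline U_S$. Spend the remaining $s-S$ rounds on the anchor.

Every trial lasts exactly $s$ rounds, so calls occur at deterministic times. GRA runs epochs $m=0,1,2,\dots$ under one of two schedules.

**Tuned schedule.** Given $N$, epoch $m$ is $\mathrm{Sweep}(N,2^m,\lambda_0)$. This makes $O(N\log T)$ calls.

**Parameter-free schedule.** Epoch $m$ runs $\mathrm{Sweep}(2^i,2^{m-4i},2^{i/2})$ for each integer $0\le i\le m/4$. This makes $O(T^{1/4})$ calls and uses only the envelopes.

## 4 Theoretical Analysis

### 4.1 Main regret bound

Appendix A.1 defines an event $\mathcal E$ of probability at least $1-1/T$ on which all confidence statements hold. Let $b_{(t)}$ be the level at the start of the trial containing round $t$. Assumptions 2.1 and 2.3 are in force for all upper bounds.

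**Lemma 4.1 (Cost of a trial).** *On $\mathcal E$, the rounds of any trial of $\mathrm{Sweep}(N,s,\lambda)$ satisfy $\sum_t(b_{(t)}-u_{(t)})_+\le6\lambda cs^{1-a}$.*

**Lemma 4.2 (Discovery).** *Consider a sweep with $\lambda\ge\lambda_0$ that ends by round $T$, and call $g=(\lambda+1)\omega(s)$ its resolution. Let $H_n$ and $b_n$ be the history and level at its $n$th call. Put $\epsilon_n=\epsilon_M(H_n)$ and $p_n=\Pr(U^\star>b_n+2g\mid H_n)$. Then*
$$\sum_{n=1}^N\mathbb E\big[(1-\epsilon_n)(p_n-\epsilon_n)_+\big]\le2M(D+3).$$

For an integer $k\ge0$, define an exponent and a time grid by
$$\rho_k=\frac1{1+a+\dots+a^k},\qquad t_0=1,\qquad t_{j+1}=T^{\rho_k}t_j^{\,a}.\tag{1}$$
For $T\ge2$ we have $t_0<t_1<\dots<t_{k+1}=T$. Also
$$(1-a)a^{k+1}\le\rho_k-(1-a)\le a^{k+1}.\tag{2}$$

**Theorem 4.3 (Regret bound).** *Fix $k\ge1$, $\eta\in(0,1)$, $M\ge1$ and $\epsilon\in[0,1)$. Let $N$ be the least power of two with*
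$$N\ge\frac{2Mk(D+4)}{(1-\epsilon)\eta}.$$
*Put $K=\lambda_0N^a$ for the tuned schedule and $K=N^{1/2+4a}$ for the parameter-free schedule. For a constant $C_a$ depending only on $a$, GRA satisfies*
$$\mathcal R_T\le C_a\,k\,c\,K\,T^{\rho_k}$$

- *(a) with probability at least $(1-\epsilon)^k-\eta-1/T$, if the generator is $(M,\epsilon)$-accurate;*
- *(b) with probability at least $1-2k\epsilon-\eta-1/T$, if it is $(M,\epsilon)$-accurate on average.*

For the parameter-free schedule, $k,\eta,M$ and $\epsilon$ appear only in the analysis.

*Proof sketch.* Split the regret of a round as
$$U^\star-u_{(t)}=\underbrace{(U^\star-b_{(t)})}_{\text{discovery}}+\underbrace{(b_{(t)}-u_{(t)})}_{\text{racing}}.$$

(i) *Racing* costs $O(cKT^{1-a})$ in total, whatever the generator proposes.

(ii) *Discovery.* Couple a proposal to a posterior draw whose optimum is at least $U^\star$. The trial either finds a near-optimal task or refutes the draw, and refutations happen at most $D$ times. So at a given time $t$, the discovery term is $O(cKt^{-a})$ except with probability about $\epsilon$.

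(iii) *Checkpoints.* The level never decreases, so we need (ii) only at $t_1,\dots,t_k$. The error $\epsilon$ is paid $k$ times, regardless of the number of calls.

Appendix A gives the proofs. ∎

### 4.2 Lower bounds

In this subsection the scheduler may know the prior and the generator. It makes at most $Q$ calls, where $Q\ge T\ge2$.

**Theorem 4.4 (Matching lower bound).** *Fix $a\in(0,\frac12]$, $\epsilon\in(0,1)$ and $k\ge0$. There is a problem with $c=1$ and eluder dimension $O\big(((k+1)\log Q)^3\big)$, and an $\epsilon$-trimmed generator, such that every scheduler satisfies*
$$\Pr\big(\mathcal R_T<\tfrac14T^{\rho_k}\big)\le(1-\epsilon)^{k+1}+\frac{k+1}T .$$
*For $a=\frac12$, the same holds with $c=O(\sqrt{\log T})$ when evaluations return $U(i)$ plus unit Gaussian noise and $u_s=U(i)$.*

*Proof sketch.* There are $k+1$ possible improvements of decreasing size, each present with probability $\epsilon$. Naming the $j$th one requires a key that cannot be learned before time $t_{j-1}$. Until then it stays hidden at no cost to the generator. From $t_{j-1}$ to $t_j$, the generator spends its error on suppressing that improvement. The same error budget is thus used $k+1$ times. See Appendix B.2. ∎

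**Theorem 4.5 (Linear bandits).** *Let $a=\frac12$, $\epsilon,\eta\in(0,1)$ and $k\ge0$. There is a prior on linear value functions in dimension $O((k+1)\log Q)$, with values in $[0,1]$ and unit Gaussian noise, and an $\epsilon$-trimmed generator, such that every scheduler satisfies*
$$\Pr\Big(\mathcal R_T<\frac{\eta\,T^{\rho_{2k}}}{8(k+1)}\Big)\le\Big(1-\frac\epsilon2\Big)^{k+1}+\eta+\frac kT .$$

### 4.3 The staircase and its threshold

**Corollary 4.6.** *Fix $a$ and $A\ge5$, and let $T\to\infty$. Consider all problems with $c,D\le(\log T)^A$, all generators with TV error at most $\epsilon\in(0,1)$, and all schedulers making at most $T^A$ calls.*

- *(a) Fix $\epsilon$, $k$ and $\beta$ with $(1-\epsilon)^{k+1}<\beta<(1-\epsilon)^k$. The least regret that can be guaranteed with probability $\beta$ is $\tilde\Theta(T^{\rho_k})$.*
- *(b) Let $\epsilon=\epsilon_T$ satisfy $\epsilon_T\log\log T\to x\in[0,\infty]$. The largest limiting probability with which $\mathcal R_T\le T^{1-a}(\log T)^{O(1)}$ can be guaranteed is*
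$$\exp\Big(-\frac{x}{\log(1/a)}\Big).$$

*Parameter-free GRA attains both.*

The quantity $\mathbb E\,\mathrm{KL}(\pi\|q)$ is the generator's excess log-loss in predicting $i^\star$.

**Corollary 4.7 (Bounded log-loss).** *Let $T\ge3$, $\delta\in(0,1)$, $\kappa>0$ and $k=\lceil\log_2\log T\rceil$. Suppose $\mathbb E\,\mathrm{KL}(\pi\|q)\le\kappa$ at each call of GRA. With probability at least $1-\delta-1/T$,*
$$\mathcal R_T\le2C_a\,k\,c\,K\,T^{1-a},$$
*where $K$ is as in Theorem 4.3 for some $N\le11k\delta^{-1}(D+4)(2\log T)^{6\kappa/\delta}$.*

For fixed $\kappa$ and $\delta$, the overhead over single-task BO is therefore polynomial in $D$ and $\log T$.

### 4.4 Discussion of the theoretical results

**Q. Doesn't an accurate generator already satisfy the condition of [2]?** Not with a useful $\delta_+$. Take $U(x)=\frac12+\langle x,z\rangle/(2\ell)$ on $\{\pm1\}^\ell$, with $z$ uniform. The exact values of $m$ tasks have at most $(\ell+1)^m$ outcomes. By Hoeffding's inequality, the next proposal is then $\frac14$-optimal with probability at most $(\ell+1)^me^{-\ell/8}$, even for an exact sampler. Theorem 4.3 is polynomial in $\ell$.

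**Q. How does GRA compare with exact Thompson sampling?** In case (G), take an $(M,0)$-accurate generator and $k=\lceil\log_2\log T\rceil$. At any fixed confidence, tuned GRA has regret
$$O\Big(\sqrt{M(\gamma_T+1)\,T\log(T|\mathcal I|)}\;(\log\log T)^{3/2}\Big).$$
This is the Bayesian regret rate of [20] for exact sampling, up to $\sqrt M$ and the last factor. GRA never fits a GP.

**Q. Does the direction of KL matter?** Yes. A trimmed generator has $\mathrm{KL}(q\|\pi)\le\log\frac1{1-\epsilon}$. So an arbitrarily small constant error in that direction can force polynomial overhead. An arbitrarily large constant error in $\mathrm{KL}(\pi\|q)$ cannot.

**Q. Why not expected regret?** Theorem 4.4 with $k=0$ gives $\mathbb E\mathcal R_T\ge(\epsilon T-1)/4$. The worst-case mean is linear for every $\epsilon>0$, so the dependence of the exponent on $\epsilon$ shows only in the quantiles.

## 5 Conclusion and Limitations

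We determined how a generator's TV error sets the optimal regret exponent of open-ended BO, and gave one scheduler that attains every step of the staircase.

The guarantees are Bayesian and concern the posterior of the optimal task, whereas [2] assumes accuracy over refinement types. Accuracy must hold on the histories that GRA produces, and we have not tested this for language models. The lower bounds use horizon-dependent instances, a generator that sees the true history, and a scheduler that evaluates only generated tasks. For $a<\frac12$ they concern the envelope interface and not a particular kernel. The exact staircase for linear or GP values remains open, as does the best dependence on $M$ and $D$.

## A Regret bounds

### A.1 Plausible functions and surprises

For the history $H$ at a call, define a set $\mathcal C(H)$ of plausible value functions.

- In case (E), it consists of the $f\in\mathcal F$ with $f(X)\in[\underline U_S,\underline U_S+\omega(S)]$ for every earlier trial.
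- In case (G), it consists of the $f$ with $|f(i)-\mu_H(i)|\le c\,\sigma_H(i)/2$ for all $i$, where $\mu_H$ and $\sigma_H^2$ are the posterior mean and variance.

Let $\mathcal E$ be the event that the inequalities of Assumption 2.1 hold and $U\in\mathcal C(H)$ at every call. In case (E) the first requirement implies the second.

In case (G) we bound at most $T^2$ sample means and $T|\mathcal I|$ posterior deviations. Each bound fails with probability at most $e^{-c^2/8}\le(2T|\mathcal I|)^{-3}$. The bounds at the first call give $|U|\le c/2$, hence $U^\star-u_s\le c$.

In both cases $\Pr(\mathcal E^c)\le1/T$. On $\mathcal E$ we always have $b\le U^\star$.

Call a trial with initial history $H$ *surprising* if some $f\in\mathcal C(H)$ has $f(X)-U(X)>\lambda_0\,\omega(S)$.

**Lemma A.1.** *On $\mathcal E$, at most $D$ of the trials completed by round $T$ are surprising.*

*Proof.* (E) Suppose $d+1$ surprising trials have the same count $S$. List their tasks $X_r$ and witnesses $f_r$ in time order, and put $\xi=\sqrt d\,\omega(S)\ge1/T$. For $l<r$, both $f_r(X_l)$ and $U(X_l)$ lie in one interval of length $\omega(S)$. Hence
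$$\sum_{l<r}\big(f_r(X_l)-U(X_l)\big)^2\le\xi^2,\qquad f_r(X_r)-U(X_r)>\xi .$$
This contradicts Definition 2.2. Finally, $S$ takes at most $\log_2(2T)$ values.

(G) A surprise implies $c\,\sigma_H(X)>c/\sqrt S$. Apply the chain rule to $\frac12\log\det(I+\Sigma)\le\gamma_T$ for the evaluated sequence. All terms are nonnegative, and the $S$ consecutive evaluations of $X$ contribute
$$\tfrac12\log\big(1+S\sigma_H^2(X)\big)>\tfrac12\log2>\tfrac13 .\qquad∎$$

### A.2 Proof of Lemma 4.1

Let $b$ be the level at the start of the trial. The first evaluation has $b-u_1\le c=\omega(1)$. An $r$th evaluation with $r\ge2$ occurs only if the run passed the test at some $r'\in[r/2,r)$. Then
$$u_r\ge\underline U_{r'}\ge b-(\lambda+1)\omega(r')\ge b-3\lambda\,\omega(r).$$
Rounds spent on the anchor have utility at least $b$. The sum is therefore at most $3\lambda\sum_{r\le s}\omega(r)\le6\lambda cs^{1-a}$. ∎

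### A.3 Proof of Lemma 4.2

**Step 1: a coupling.** Fix $n$ and condition on $H_n$. Let $w(i)=\min\{\pi(i),Mq(i)\}$, so that $\sum_iw(i)=1-\epsilon_n$.

After the proposal $X$ is drawn, *mark* the trial with probability $w(X)/(Mq(X))$. If it is marked, draw $\theta'$ from $\Pr(\cdot\mid H_n,\,i^\star=X)$. These draws use fresh randomness and do not enter the history.

Given $H_n$ and $\theta$, the law of $\theta'$ on the marking event is $\nu/M$, where
$$\nu=\sum_iw(i)\Pr(\cdot\mid H_n,\,i^\star=i).$$
The measure $\nu$ has mass $1-\epsilon_n$ and is at most the posterior on every set. Write $U'$ for the value function of $\theta'$, and $Z'=\max U'=U'(X)$. Define
$$O_n=\{\text{marked},\ Z'>b_n+2g,\ Z'\ge U^\star\}.$$

**Step 2: a lower bound on $\Pr(O_n)$.** Let $\nu_1$ be the restriction of $\nu$ to worlds whose optimum exceeds $b_n+2g$. Its mass $\alpha$ is at least $y=(p_n-\epsilon_n)_+$.

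The true world has optimum at most $b_n+2g$ with probability $1-p_n$. On the remaining worlds its posterior is at least $\nu_1$. By symmetry, $\nu_1\otimes\nu_1$ gives mass at least $\alpha^2/2$ to $\{Z'\ge U^\star\}$. Thus
$$M\Pr(O_n\mid H_n)\ge\alpha(1-p_n)+\frac{\alpha^2}2\ge\frac{y(1-p_n+y)}2=\frac{y(1-\epsilon_n)}2 .\tag{3}$$

**Step 3: few of the events $O_n$ occur.** Suppose $\mathcal E$ and $O_n$ hold, $U'\in\mathcal C(H_n)$, and the trial is not surprising. Then
$$\underline U_S+(\lambda+1)\omega(S)\ge U(X)+\lambda_0\,\omega(S)\ge Z'>b_n .$$
The race did not stop early, so $S=s$ and $\underline U_s\ge Z'-g$. This has two consequences.

- The new level is at least $Z'-g\ge U^\star-g$.
- Since $Z'\le\underline U_s+g\le U^\star+g$, the old level satisfies $b_n<Z'-2g\le U^\star-g$.

So the level crosses $U^\star-g$ in this trial, which can happen only once. By Lemma A.1, on $\mathcal E$ at most $D+1$ indices $n$ satisfy both $O_n$ and $U'\in\mathcal C(H_n)$.

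Since $\nu$ is at most the posterior,
$$\Pr\big(\text{marked},\,U'\notin\mathcal C(H_n)\big)\le\Pr\big(U\notin\mathcal C(H_n)\big)\le1/T.$$
Using $\Pr(\mathcal E^c)\le1/T$ and $N\le T$, we obtain
$$\sum_n\Pr(O_n)\le D+1+2N/T\le D+3.$$
Taking expectations in (3) completes the proof. ∎

### A.4 Combining checkpoints

Take $N$ as in Theorem 4.3, and put $\zeta=2M(D+3)/((1-\epsilon)N)$. Consider a sweep with $N$ trials and $\lambda\ge\lambda_0$ that ends by round $T$. Its *checkpoint* is the deterministic index $n$ with the smallest summand in Lemma 4.2. At this index,
$$\mathbb E(p_n-\epsilon)_+\le\zeta\ \text{ in case (a)},\qquad\mathbb E\,p_n\le2\epsilon+\zeta\ \text{ in case (b)}.\tag{4}$$
The first bound uses $\epsilon_n\le\epsilon$. The second uses $p_n\le2\epsilon_n+(1-\epsilon_n)(p_n-\epsilon_n)_+$.

**Lemma A.2.** *Take $l\le k$ distinct such sweeps in time order. Index their checkpoint quantities and resolutions as $H_j,b_j,p_j,g_j$. Let*
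$$G_j=\{U^\star\le b_i+2(g_i+\dots+g_j)\ \text{for all }i\le j\}.$$
*Then $\Pr(G_l)\ge(1-\epsilon)^k-\eta$ in case (a), and $\Pr(G_l)\ge1-2k\epsilon-\eta$ in case (b).*

*Proof.* The event $G_0$ is certain, so assume $l\ge1$. Then $N\le T$, and the choice of $N$ gives $k(\zeta+1/T)\le\eta$. Case (b) follows from (4) and a union bound.

For case (a), let
$$V_j=\{b_j\le b_i+2(g_i+\dots+g_{j-1})\ \text{for all }i<j\}.$$
This event is determined by $H_j$. It contains $G_{j-1}\cap\mathcal E$, because $b_j\le U^\star$ on $\mathcal E$. Also $V_j\cap\{U^\star\le b_j+2g_j\}\subseteq G_j$. By (4),
$$\Pr(G_j)\ge\mathbb E\big[\mathbf 1_{V_j}(1-p_j)\big]\ge(1-\epsilon)\Pr(V_j)-\zeta\ge(1-\epsilon)\Pr(G_{j-1})-\zeta-\frac1T .$$
Induction on $j$ gives the claim. ∎

### A.5 Proof of Theorem 4.3

**Step 1: the racing cost.** We show that on $\mathcal E$,
$$\sum_{t\le T}(b_{(t)}-u_{(t)})_+\le70\,cK\,T^{1-a}.\tag{5}$$

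Consider the tuned schedule. If $T<N$, the sum is at most $cT\le cKT^{1-a}$. Otherwise every epoch begun has $2^m\le2T/N$, and Lemma 4.1 bounds the sum by
$$\frac{6\lambda_0cN(2T/N)^{1-a}}{1-2^{-1/2}}\le42\,cKT^{1-a}.$$

In the parameter-free schedule, epoch $m$ has length between $2^m$ and $\frac87 2^m$. So every epoch begun has $2^m\le T$. Its $i$th sweep costs at most
$$6c\,2^{3i/2}\,2^{(m-4i)(1-a)}\le6c\,2^{m(1-a)}\,2^{-i/2}.$$
Summing over $i$ and $m$ gives at most $6c(1-2^{-1/2})^{-2}T^{1-a}\le70cT^{1-a}$.

**Step 2: available resolutions.** We claim that for every real $t\in[1,T]$, at least one of the following holds:

- $Kt^{-a}\ge\frac12$;
- some sweep with $N$ trials and $\lambda\ge\lambda_0$ ends by time $t$ and has resolution $g\le6cKt^{-a}$.

For the tuned schedule, the first holds if $t<N$. Otherwise the last epoch completed by time $t$ has $2^m>t/(4N)$, so $g\le2\lambda_0c(4N/t)^a\le4cKt^{-a}$.

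For the parameter-free schedule, the first holds if $t<4N^4$. Otherwise take the largest $m$ with $2^{m+2}\le t$. Epoch $m$ ends by time $t$, and $2^m\ge\max\{N^4,t/8\}$. It therefore contains $\mathrm{Sweep}(N,2^m/N^4,\sqrt N)$. Here $\sqrt N\ge\lambda_0$ and $g\le2\sqrt Nc(8N^4/t)^a\le6cKt^{-a}$.

**Step 3: summation.** Apply Step 2 at the grid points $t_1,\dots,t_k$ of (1), and apply Lemma A.2 to the $l\le k$ distinct sweeps obtained. Their resolutions shrink by a factor of at least $2^a$ each time, so $g_i+\dots+g_l\le g_i/(1-2^{-a})$.

On $G_l\cap\mathcal E$, every round $t>t_j$ then satisfies
$$U^\star-u_{(t)}\le\frac{12}{1-2^{-a}}\,cK\,t_j^{-a}+(b_{(t)}-u_{(t)})_+ .$$
Under the first alternative of Step 2, this follows from $U^\star-u_{(t)}\le c$. Under the second, it follows because the level never decreases.

The rounds up to $t_1$ cost at most $ct_1=cT^{\rho_k}$. The interval $(t_j,t_{j+1}]$ has at most $t_{j+1}$ rounds, and $t_{j+1}t_j^{-a}=T^{\rho_k}$. Adding (5) and using $\rho_k\ge1-a$ proves the regret bound. Lemma A.2 and $\Pr(\mathcal E^c)\le1/T$ give the stated probabilities. ∎

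## B Lower bounds

### B.1 Two tools

To *trim* a set of tasks with posterior mass $p$, remove mass $\min\{p,\epsilon\}$ from it proportionally and renormalize $\pi$. The resulting law is $\epsilon$-trimmed. It gives the set probability $(p-\epsilon)_+/(1-\epsilon)$.

**Lemma B.1.** *Suppose evaluations have unit Gaussian noise. Let $\tilde U$ be determined by $\theta$, with $|\tilde U-U|\le\Delta$. Let $\widetilde\Pr$ be the law obtained by giving evaluations mean $\tilde U$, while keeping the prior, the scheduler and the kernel $q$. Suppose $t\Delta^2\le\frac12$. If an event $E$ is determined by $\theta$ and the history preceding evaluation $\lfloor t\rfloor+1$, then*
$$\Pr(E)\le\big(2\,\widetilde\Pr(E)\big)^{1/2}.$$

*Proof.* Only evaluations contribute to the likelihood ratio $\Lambda$. Under $\widetilde\Pr$, each factor has conditional second moment at most $e^{\Delta^2}$. So $\widetilde{\mathbb E}\Lambda^2\le e^{1/2}<2$, and the claim follows from Cauchy–Schwarz. ∎

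### B.2 Proof of Theorem 4.4

**Step 1: the problem.** Use the grid (1), and set
$$J=k+1,\qquad\ell=\lceil\log_2(8Q^5)\rceil,\qquad L=J\ell,\qquad\Delta_j=\tfrac14t_{j-1}^{-a}\quad(j\in[J]).$$
The world consists of a uniform key $z\in\{0,1\}^L$ and flags $B_1,\dots,B_J\sim\mathrm{Bernoulli}(\epsilon)$, all independent. Let $z^{(j)}$ be the prefix of $z$ of length $j\ell$.

Position $v\in[L]$ lies in block $j(v)=\lceil v/\ell\rceil$, and we put $j(L+1)=J$. Define $h(v)=\Delta_{j(v)}(L+2-v)/(L+1)$. Then
$$0<h(v)\le\Delta_{j(v)},\qquad h(v)-h(v+1)\ge\frac{\Delta_{j(v)}}{L+1}\quad(v\le L).\tag{6}$$

The tasks are the empty string, with value $\frac12$, and the binary strings of length $j\ell$ for $j\in[J]$. A string $x$ of length $j\ell$ has *depth* $j$. Let $v(x)$ be one plus the length of its longest common prefix with $z$, and set
$$U(x)=\begin{cases}\frac12+\Delta_j&\text{if }x=z^{(j)}\text{ and }B_j=1,\\[2pt]\frac12-h(v(x))&\text{otherwise.}\end{cases}$$
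The unique optimal task is $z^{(j)}$ for the least $j$ with $B_j=1$. If there is no such $j$, it is the empty string.

The $s$th evaluation of a run of $x$ reveals only
$$u_s=\underline U_s=\begin{cases}\frac12-\frac14s^{-a}&\text{if }|U(x)-\frac12|\le\frac14s^{-a},\\[2pt]U(x)&\text{otherwise.}\end{cases}$$
This sequence is nondecreasing and satisfies Assumption 2.1 with $c=1$. In the Gaussian variant, sample means give envelopes with $c=O(\sqrt{\log T})$. The steps below cover both variants.

A call made after $t$ completed rounds belongs to *phase* $j$, where $j\ge1$ is the least index with $t\le t_j$. In phase $j$, the generator trims the set of depth-$j$ tasks.

**Step 2: early calls miss $z^{(j)}$.** Let $E_j$ be the event that a call before phase $j$ returns $z^{(j)}$. It is empty for $j=1$.

For $j\ge2$, let $\tilde U=\frac12$ on the tasks of depth at least $j$ that begin with $z^{(j-1)}$, and let $\tilde U=U$ elsewhere. Then $|\tilde U-U|\le\Delta_j$, and $\tilde U$ does not depend on block $j$ of the key. When evaluations use $\tilde U$, the history is independent of that block, so $E_j$ has probability at most $Q2^{-\ell}$.

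In the noiseless variant, $U$ and $\tilde U$ give identical observations up to round $t_{j-1}$, because $\frac14s^{-a}\ge\Delta_j$ for $s\le t_{j-1}$. In the Gaussian variant, Lemma B.1 applies because $t_{j-1}\Delta_j^2=1/16$. In both variants,
$$\Pr(E_j)\le(2Q2^{-\ell})^{1/2}\le\frac1{2Q^2}.$$

**Step 3: trimming works throughout phase $j$.** Consider a call in phase $j$ such that no earlier call of that phase has returned a depth-$j$ task. Let $H$ be its history.

The event $E_j$ is determined by $H$ and $z$. If it fails, then $z^{(j)}$ has never been evaluated, so the likelihood of $H$ does not depend on $B_j$. Hence
$$\Pr(B_j=1\mid H)\le\epsilon+(1-\epsilon)\Pr(E_j\mid H).$$
A depth-$j$ task is optimal only if $B_j=1$. After trimming, the call therefore returns a depth-$j$ task with probability at most $\Pr(E_j\mid H)$.

Take expectations and sum over the at most $Q$ calls. Phase $j$ returns a depth-$j$ task with probability at most $Q\Pr(E_j)$. So $z^{(j)}$ is generated in phases $1,\dots,j$ with probability at most $(Q+1)/(2Q^2)\le1/T$.

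**Step 4: the regret.** With probability at least $1-(1-\epsilon)^J-J/T$, some flag equals one and, for every $j'$, the task $z^{(j')}$ is not generated in phases $1,\dots,j'$.

On this event, let $j$ be the least index with $B_j=1$. The first $\lceil t_j\rceil$ rounds use only tasks from phases $1,\dots,j$. These exclude $z^{(j')}$ for all $j'\ge j$, so their values are at most $\frac12$. Therefore
$$\mathcal R_T\ge\Delta_jt_j=\tfrac14T^{\rho_k}.$$

**Step 5: the eluder dimension.** Take a sequence as in Definition 2.2, and let $z$ now denote the key of the base function $f$. No task occurs twice, and the empty string does not occur. So at most $J$ of the $x_r$ are prefixes of $z$.

Consider any other term. Since $f_r(x_r)\ne f(x_r)$, the key of $f_r$ differs from $z$, say first at position $v_r$. For the same reason, the first disagreement of $x_r$ with $z$ is at position $v_r$ or later.

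Suppose terms $l\le r$ have $v_l=v_r=v$. Then $x_l$ agrees with the keys of both $f$ and $f_r$ before position $v$, and with exactly one of them at $v$. So one of $f(x_l),f_r(x_l)$ equals $\frac12-h(v)$, and the other lies in $[\frac12-h(v+1),\frac12+\Delta_{j(v)}]$. By (6),
$$\frac{\Delta_{j(v)}}{L+1}\le|f_r(x_l)-f(x_l)|\le2\Delta_{j(v)}.$$
If $m+1$ terms share the position $v$, the last of them gives
$$\frac{m\,\Delta_{j(v)}^2}{(L+1)^2}\le\xi^2<4\Delta_{j(v)}^2 .$$
Thus $m+1\le4(L+1)^2$. The dimension is at most $J+4L(L+1)^2\le4(L+1)^3$. ∎

### B.3 Proof of Theorem 4.5

**Step 1: the problem.** Use the grid (1) with $2k$ in place of $k$, so that $t_{2k+1}=T$. Set $J=k+1$, $\tau=\eta/(4J)$, $\ell=\lceil8\log(2Q^3)\rceil$, and
$$\Gamma_j=\tau\,t_{2j-3}^{-1/2}\quad(2\le j\le J),\qquad\Delta_j=\tau\,t_{2j-2}^{-1/2}\quad(1\le j\le J).$$
The world consists of uniform keys $z_2,\dots,z_J\in\{\pm1\}^\ell$ and flags $B_1,\dots,B_J\sim\mathrm{Bernoulli}(\epsilon/2)$, all independent. A task consists of $y_2,\dots,y_J\in\{\pm1\}^\ell$ and $e\in\{0,1\}^J$. Its value is
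$$U(y,e)=\frac12+\sum_{j=2}^J\Gamma_j\frac{\langle y_j,z_j\rangle}\ell+\sum_{j=1}^J\Delta_j\,e_j(2B_j-1),$$
and $u_s=U(y,e)$. This function is linear in $k\ell+k+2$ features and takes values in $[0,1]$. The optimal task is $(z,B)$.

A call after $t$ completed rounds belongs to phase $j$, where $j\ge1$ is the least index with $t\le t_{2j-1}$. In phase $j$ the generator trims the set $\{e_j=1\}$, whose posterior mass is $\Pr(B_j=1\mid H)$.

**Step 2: early proposals have poor keys.** For $j\ge2$, let $E_j$ be the event that a call before phase $j$ returns a task with $\langle y_j,z_j\rangle>\ell/2$. Let $E_1$ be empty.

Obtain $\tilde U$ by deleting the term containing $z_j$. Under $\tilde U$ the history is independent of $z_j$, so Hoeffding's inequality gives $\widetilde\Pr(E_j)\le Qe^{-\ell/8}$. Since $t_{2j-3}\Gamma_j^2=\tau^2$, Lemma B.1 gives $\Pr(E_j)\le1/T$.

**Step 3: few probes leave the flag unlikely.** Call an evaluation of a task with $e_j=1$ a *probe* of flag $j$. Let $F_j$ be the event that some call has a history with at most $t_{2j-2}$ probes and with $\Pr(B_j=1\mid H)>\epsilon$.

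Stop the history just before probe number $\lfloor t_{2j-2}\rfloor+1$, or at the horizon. Let $P_0$ and $P_1$ be its laws given $B_j=0$ and $B_j=1$. With the other parameters fixed, each probe contributes $2\Delta_j^2$ to the KL divergence, and other evaluations contribute nothing. By convexity, $\mathrm{KL}(P_1\|P_0)\le2\tau^2$. Pinsker's inequality gives $P_1(F_j)-P_0(F_j)\le\tau$.

At the first call witnessing $F_j$, the posterior odds of $B_j=1$ are at least twice the prior odds. Hence $P_1(F_j)\ge2P_0(F_j)$. The two inequalities give $\Pr(F_j)\le2\tau$.

**Step 4: the regret.** Suppose $B_j=1$ and neither $E_j$ nor $F_j$ occurs. Consider the first $\lceil t_{2j-1}\rceil$ rounds, cut off after probe number $\lfloor t_{2j-2}\rfloor+1$ if it occurs among them.

In this stretch, calls of phase $j$ return only tasks with $e_j=0$. So every probe uses a task from an earlier phase and costs at least $\Gamma_j/2\ge\Delta_j/2$. For $j=1$ there are no probes. Every other round costs at least $\Delta_j$.

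If the stretch is cut off, the regret is at least $t_{2j-2}\Gamma_j/2$. Otherwise it is at least $t_{2j-1}\Delta_j/2$. Both quantities equal
$$\frac{\tau\,T^{\rho_{2k}}}2=\frac{\eta\,T^{\rho_{2k}}}{8(k+1)}.$$
The probability that all flags vanish, or that some $E_j$ or $F_j$ occurs, is at most $(1-\epsilon/2)^J+k/T+2J\tau$. Since $2J\tau\le\eta$, the theorem follows. ∎

## C Proofs of the corollaries

**Corollary 4.6.** For $k=O(\log\log T)$ and $Q=\lfloor T^A\rfloor$, the problem of Theorem 4.4 has $D\le(\log T)^5$ for large $T$. It therefore belongs to the stated family.

(a) Theorem 4.4 gives the lower bound. For $k\ge1$, Theorem 4.3(a) with $M=1$ and $\eta=((1-\epsilon)^k-\beta)/2$ gives the upper bound. For $k=0$, use $\mathcal R_T\le cT$ on $\mathcal E$.

(b) Achievability is trivial if $x=\infty$. Otherwise take $k=\lceil\log\log T/\log(1/a)\rceil$ and $\eta=1/\log T$ in Theorem 4.3(a). By (2), $T^{\rho_k}\le eT^{1-a}$. The prefactor is polylogarithmic, and $(1-\epsilon_T)^k\to e^{-x/\log(1/a)}$.

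For the converse, take the largest $k$ with $(1-a)a^{k+1}\log T\ge(\log\log T)^2$. Then $k\sim\log\log T/\log(1/a)$, and (2) gives
$$T^{\rho_k}\ge T^{1-a}e^{(\log\log T)^2}.$$
The last factor exceeds every power of $\log T$. By Theorem 4.4, polylogarithmic overhead has probability at most $(1-\epsilon_T)^{k+1}+o(1)$, which tends to $e^{-x/\log(1/a)}$. ∎

**Corollary 4.7.** The function $\phi(r)=r\log r-r+1$ is nonnegative and convex, with $\phi'(M)=\log M$. So $\phi(r)\ge(r-M)_+\log M$. Evaluating at $r=\pi/q$ and summing against $q$ gives
$$\epsilon_M(H)\le\frac{\mathrm{KL}(\pi\|q)}{\log M}.$$

Take $\epsilon=\delta/(4k)$, $\eta=\delta/2$ and $M=e^{\kappa/\epsilon}$. The generator is then $(M,\epsilon)$-accurate on average. Since $2^k\le2\log T$, we have $M\le(2\log T)^{6\kappa/\delta}$, and the $N$ of Theorem 4.3 is at most $11Mk(D+4)/\delta$.

By (2) and $a\le\frac12$, we have $T^{\rho_k}\le e^{1/2}T^{1-a}$. Theorem 4.3(b) completes the proof. ∎
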